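\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calE}{{\cal E}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Information Threshold of the Noisy Chaotic Signal
$\theta\lambda^t \bmod 1$ for Every Real Ratio $\lambda>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter $\theta$, uniform on $[0,1]$, is conveyed by the sequence
$\theta\lambda^t \bmod 1$ over a memoryless channel, which either has a finite
output alphabet or adds Gaussian noise to a square-integrable function of its
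input. We prove that for \emph{every} real $\lambda>1$, the information per
sample about $\theta$ tends to the smaller of the Lyapunov exponent and the
information rate of an associated stationary process. There is no exceptional
set of ratios, no Diophantine assumption and no random coding. It follows that
the threshold SNR can equal the Shannon limit if and only if $\lambda$ is
transcendental, and that the parities of $\lfloor\theta(3/2)^t\rfloor$ achieve
capacity, under bit-wise decoding, on symmetric binary-input discrete channels.
Suppose further that a second sequence, started at $(1+\theta)^2$, is
interleaved with the first, and that an increasing function of the samples is
sent over the Gaussian channel. If the information rate exceeds the Lyapunov
exponent, then the estimation error decays at every exponential rate below that
exponent, with an exponentially small probability of anomaly, for all $\theta$
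outside a set of vanishing measure. This gives explicit modulators whose
weak-noise exponents are arbitrarily close to capacity.
\end{abstract}

\section{Introduction}

Suppose that a real parameter $\theta\in[0,1]$ is to be estimated from
\begin{equation}
y_i=u_i(\theta)+z_i,\qquad i=1,2,\ldots,N,
\end{equation}
where the signal has power $Q$ and $\{z_i\}$ is white Gaussian noise of variance
$\sigma^2$. By making the signal a highly non-linear function of $\theta$, one
can obtain an error as small as $e^{-NE}$ for some $E>0$. The price is the
possibility of an \emph{anomaly}, in which the noise carries the received vector
to a remote part of the signal curve \cite[Chap.~8]{WJ65}. If anomalies are to be
rare, then $E$ cannot exceed the capacity $C=\frac12\ln(1+\gamma)$, where
$\gamma=Q/\sigma^2$ is the signal-to-noise ratio (SNR). This limit is approached
by quantizing $\theta$ and applying a good digital code \cite{KGT17},
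\cite{me19}.

Chaotic modulation is an attempt to obtain such accuracy from a fixed, simple
recursion whose initial condition is $\theta$; see, e.g., \cite{PW95},
\cite{CW98}, \cite{VC03}. Nearby initial conditions separate at the rate of the
Lyapunov exponent $R$, which suggests an error of order $e^{-NR}$. The basic
question is at which SNR this accuracy actually becomes available. Hen and Merhav
\cite{HM04} showed that every ergodic chaotic system has a threshold, and they
bounded it from below through the converse of the source--channel coding theorem.
Lalley \cite{Lalley99} showed that orbits in a hyperbolic invariant set cannot be
recovered consistently from Gaussian noise. The obstruction is easy to see for the
saw-tooth signal $\theta r^t \bmod 1$ with an integer $r$: the parameters
$\theta$ and $\theta+r^{-k}$ produce the same samples from time $k$ onward, so no
amount of data separates them reliably.

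Our point of departure is the work of Merhav \cite{me23} on a class of piece-wise
linear maps that contains the saw-tooth maps. It shows that transmitting the
state loses at least $\mu=\frac12\ln(2\pi e/12)$ in the weak-noise exponent at
high SNR, whereas transmitting the itinerary can approach $C$. In the latter
scheme, the initial state is read from a randomly drawn table of exponential
size, and it is this table that provides the protection against noise. Spinal
codes \cite{BIPS12} also reach capacity with a recursive encoder, by means of a
random hash function. These results leave open whether a specific deterministic
expansion can do the coding by itself, and where exactly its threshold lies.

In this paper we answer these questions for the signals $\theta\lambda^t \bmod 1$,
in which the integer $r$ is replaced by an arbitrary real ratio $\lambda>1$, and
for interleavings of several such signals with non-degenerate initial conditions.
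The parameter is uniformly distributed, and the channel is Gaussian or has a
finite output alphabet. Our main result (Theorem~\ref{thm:main}) is the formula
\begin{equation}
\label{eq:intro}
\lim_{N\to\infty}\frac{I(\theta;Y^N)}{N}=\min\{R,I_\lambda\},
\end{equation}
where $I_\lambda$ is the information rate of the channel when it is fed by the
stationary process that describes the long-run statistics of the signal. Both
terms on the right are easy upper bounds. The content of (\ref{eq:intro}) is that
nothing else is lost, for any $\lambda$. Averaging over $\lambda$, in the manner
of random coding, could not establish this for a single named ratio such as $e$,
$\pi$ or $3/2$, and we know of no earlier result of this kind for a specific
non-integer ratio.

The formula has three main consequences. First, with a suitable output map, the
SNR at which the information rate reaches $R$ equals the Shannon limit
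$e^{2R}-1$ for every transcendental $\lambda$, while this is impossible for every
algebraic $\lambda$. Second, for two interleaved signals started at $\theta$ and
$(1+\theta)^2$ and an increasing output map, the condition $R<I_\lambda$ gives
every weak-noise exponent below $R$, with an exponentially small probability of
anomaly, for all $\theta$ outside a set of vanishing measure. Exponents
arbitrarily close to $C$ are obtained in this way by closed-form modulators,
including linear maps of a four-dimensional torus. Third, the parities of
$\lfloor\theta(3/2)^t\rfloor$ can be decoded with a vanishing bit error rate on
every symmetric binary-input discrete channel whose capacity exceeds $\ln(3/2)$.

The plan of the proof comes from Hochman's work on self-similar measures
\cite{Hochman14}: information that is missing at the natural scale must appear at
other scales, where it produces a gain that stationarity forbids. In that theory,
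the exact dimension formula first required an exponential separation condition.
The condition was removed for transcendental Bernoulli convolutions by Varj\'u
\cite{Varju19}, and for all self-similar measures on the line in the recent
preprint \cite{OpenAI26}. Those theorems concern sums of independent variables,
whereas our posterior distribution is a product of likelihood functions, and we
do not use them. Our tool is an inequality between mean square errors at
neighboring scales (Lemma~\ref{lem:gain}). Like the estimates of
\cite{OpenAI26}, it is linear in the quantity to be detected, so it can be summed
over an unlimited range of scales. This is why it does not matter how well
$\lambda$ is approximated by algebraic numbers. Gaussian smoothing as a way of
examining one scale at a time also appears in \cite{Kittle}.

The paper is organized as follows. Section~\ref{sec:setting} defines the
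modulators, and Section~\ref{sec:prop} collects the properties that we need.
Section~\ref{sec:info} proves (\ref{eq:intro}). Section~\ref{sec:weak} turns it
into guarantees on the estimation error and the probability of anomaly.
Section~\ref{sec:cap} evaluates the threshold for particular ratios and discusses
what remains open.

\section{The Modulators and the Channel}
\label{sec:setting}

Let $\TT=\RR/\ZZ$, identified with $[0,1)$, and let $|x|_\TT$ be the distance from
$x$ to the nearest integer. Logarithms are natural, and $\|\cdot\|$ is the
Euclidean norm. Fix a real $\lambda>1$, an integer $d\ge1$, and twice continuously
differentiable functions $\psi=(\psi_1,\ldots,\psi_d)$ on $[0,1]$ with the
following properties.

\medskip\noindent
A.1\quad None of the derivatives $\psi_j'$ vanishes on $[0,1]$.

\smallskip\noindent
A.2\quad For almost every $\theta$, the numbers
$\psi_1'(\theta),\ldots,\psi_d'(\theta)$ are linearly independent over the field
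$\QQ(\lambda)$.

\medskip\noindent
The two cases of main interest are $d=1$ with $\psi(\theta)=\theta$, and $d=2$ with
\begin{equation}
\label{eq:parabola}
\psi(\theta)=\big(\theta,(1+\theta)^2\big).
\end{equation}
Both satisfy A.1 and A.2 for every $\lambda$, because $\QQ(\lambda)$ is countable.
The modulator multiplies $\psi(\theta)$ repeatedly by $\lambda$ and emits the
fractional parts
\begin{equation}
x_{t,j}(\theta)=\lambda^t\psi_j(\theta)\bmod 1,\qquad t=1,\ldots,n,\quad
j=1,\ldots,d.
\end{equation}
The number of channel uses and the Lyapunov exponent per channel use are
\begin{equation}
N=nd,\qquad R=\frac{\ln\lambda}{d}.
\end{equation}

Each sample passes independently through a channel $W$ with input alphabet $\TT$,
and $Y^N$ denotes the vector of outputs. We allow two kinds of channels. A
\emph{discrete} channel has a finite output alphabet $\calY$ and measurable
transition probabilities $W(y|x)$. A \emph{Gaussian} channel has the output
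$g(x)+Z$, where $g\in L^2(\TT)$ and $Z\sim{\cal N}(0,\sigma^2)$. In the Gaussian
case, the transmitted vector is $u(\theta)=\{g(x_{t,j}(\theta))\}\in\RR^N$. The
parameter is uniform on $[0,1]$, and $\Pr_\theta$ denotes probability over the
noise when $\theta$ is fixed.

Let $\calG$ be the closure, in the compact group $\TT^\ZZ$, of the line
$\{(s\lambda^t \bmod 1)_{t\in\ZZ}:~s\in\RR\}$. This is a shift-invariant subgroup,
so a sequence $\{X_t\}$ drawn from its Haar measure is a stationary process. Its
marginals are uniform on $\TT$. Let $\{\bar Y_t\}$ be the response of $W$ to this
process, and define
\begin{equation}
\label{eq:Ilambda}
I_\lambda=\lim_{n\to\infty}\frac{I(X^n;\bar Y^n)}{n}
=\inf_{n\ge1}\frac{I(X^n;\bar Y^n)}{n},
\end{equation}
where the two expressions agree by subadditivity. Our first objective is to find
the growth rate of $I(\theta;Y^N)$. The second, following \cite{me19} and
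\cite{me23}, is to make the error at most $e^{-NE}$ outside an anomaly event of
probability at most $e^{-\alpha N}$.

\section{Properties of the Modulating Sequences}
\label{sec:prop}

\noindent
1.~{\em The stationary process.}
The characters of $\TT^\ZZ$ are $x\mapsto\exp\{2\pi i\sum_tk_tx_t\}$, with finitely
many non-zero integers $k_t$. Such a character is trivial on $\calG$ if and only if
$\sum_tk_t\lambda^t=0$. If $\lambda$ is transcendental, then $\calG=\TT^\ZZ$ and
$\{X_t\}$ is i.i.d. If $\lambda$ is algebraic, let $P(z)=\sum_{i=0}^qa_iz^i$ be its
minimal polynomial, with coprime integer coefficients. By Gauss's lemma, the
integer Laurent polynomials that vanish at $\lambda$ are the multiples of $P$, and
so
\begin{equation}
\label{eq:group}
\calG=\Big\{x\in\TT^\ZZ:~\sum_{i=0}^qa_ix_{t+i}=0\mbox{ for all }t\Big\}.
\end{equation}
When $a_q=1$, the window $(x_t,\ldots,x_{t+q-1})$ evolves under a linear map of the
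torus $\TT^q$. The saw-tooth maps are the case $q=1$.

For algebraic $\lambda$ and $K=|a_q|$ or $K=|a_0|$, the itinerary
$\{\lfloor KX_t\rfloor\}$ is i.i.d.\ and uniform on $K$ symbols. Indeed, if
$K=|a_q|$, then the sequence that is $0$ before time $t$ and $1/K$ at time $t$ can be
continued to a member of (\ref{eq:group}). Adding it preserves Haar measure, fixes
the earlier symbols, and shifts the symbol at time $t$ cyclically. For $K=|a_0|$,
reverse time.

\medskip\noindent
2.~{\em Equidistribution.}
As $k\to\infty$, the pair $\big(\theta,\{\lambda^{k+t}\psi(\theta)\bmod
1\}_{t\in\ZZ}\big)$ converges in distribution to $(\theta,\beta)$, where $\beta$ is
Haar distributed on $\calG^d$ and independent of $\theta$. To see this, apply Weyl's
criterion. A character that is trivial on $\calG^d$ equals one on both sequences.
Any other character takes the value $\exp\{2\pi i\lambda^k\phi(\theta)\}$, where
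$\phi=\sum_jc_j\psi_j$ and the $c_j\in\QQ(\lambda)$ are not all zero. By A.2,
$\phi'\ne0$ almost everywhere, so $\phi$ maps absolutely continuous measures to
absolutely continuous measures. The Riemann--Lebesgue lemma then gives
$\bE\{f(\theta)e^{2\pi i\lambda^k\phi(\theta)}\}\to0$ for every bounded $f$.

\medskip\noindent
3.~{\em Densities and time averages.}
By A.1, $\psi_j(\theta)$ has a bounded density on a bounded interval. Hence the
variables $x_{t,j}(\theta)$, $t\ge1$, have densities on $\TT$ with a common bound.
Moreover, for every $f\in L^1(\TT)$,
\begin{equation}
\label{eq:lln}
\lim_{n\to\infty}\bE\Big|\frac1n\sum_{t=1}^nf(x_{t,j}(\theta))-\int_\TT f\Big|=0.
\end{equation}
By the density bound, it suffices to check this for a non-trivial character $f$.
In that case the Riemann--Lebesgue lemma shows that the correlation between the
terms $t\ne t'$ tends to zero as $\max\{t,t'\}\to\infty$. In particular, the
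asymptotic power of $u(\theta)$ is $\int g^2$.

\medskip\noindent
4.~{\em Changing the future without disturbing the remote past.}
For every $\eta>0$ there are constants $c_1,c_2>0$ such that, for every
$y\in\calG$, some $z\in\calG$ satisfies
\begin{equation}
\label{eq:splice}
|z_t|_\TT\le c_1e^{-c_2|t|}\quad(t\le0),\qquad\qquad
|z_t-y_t|_\TT\le\eta\quad(t\ge1).
\end{equation}
For transcendental $\lambda$, take $z_t=y_t$ for $t\ge1$ and $z_t=0$ otherwise. The
algebraic case is proved in Appendix~A.

\medskip\noindent
5.~{\em Continuity of the mutual information.}
The following standard estimates are proved in Appendix~B.

\smallskip\noindent
(a) If $Y^m$ and $\tilde Y^m$ have components in a finite alphabet $\calY$ and are
jointly distributed with arbitrary random variables $U$ and $U'$, then
\begin{equation}
\label{eq:couple}
\big|I(U;Y^m|U')-I(U;\tilde Y^m|U')\big|\le(2+\ln|\calY|)
\sum_{i=1}^m\sqrt{\Pr\{Y_i\ne\tilde Y_i\}}.
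\end{equation}
We always use this with each pair $(Y_i,\tilde Y_i)$ maximally coupled,
independently over $i$, given the channel inputs.

\smallskip\noindent
(b) Let $U$ and $\tilde U$ be square-integrable random vectors in $\RR^m$, and let
$Z$ be independent white Gaussian noise of variance $\sigma^2$. If
$\bE\|U-\tilde U\|^2\le m\epsilon^2\sigma^2$ with $0<\epsilon\le\frac12$, then
$|I(U;U+Z)-I(\tilde U;\tilde U+Z)|\le2m\epsilon$. Increasing $\sigma$ to $\sigma_1$
decreases $I(U;U+Z)$ by at most $m\ln(\sigma_1/\sigma)$.

\smallskip\noindent
(c) Given a bound on the input amplitude and $\epsilon>0$, there is a finite scalar
quantizer whose application to the components of $U+Z$ decreases $I(U;U+Z)$ by at
most $m\epsilon$, for all $m$ and all input distributions that obey the bound.

\section{The Information Conveyed About the Initial Condition}
\label{sec:info}

\begin{theorem}
\label{thm:main}
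For every real $\lambda>1$, every $\psi$ that satisfies A.1 and A.2, and every
discrete or Gaussian channel,
\begin{equation}
\label{eq:main}
\lim_{N\to\infty}\frac{I(\theta;Y^N)}{N}=\min\{R,I_\lambda\}.
\end{equation}
\end{theorem}

The rest of this section is the proof. We may assume that $W$ is discrete, that
$W(y|x)$ is Lipschitz in $x$, and that it is bounded away from zero. To reach this
situation from a Gaussian channel, first truncate $g$ and then quantize the
output. A discrete channel is then convolved in $x$ with a narrow smooth kernel and
mixed with a small multiple of the uniform distribution on $\calY$. By items 3
and~5, each operation changes $I_\lambda$ and $I(\theta;Y^N)/N$ by arbitrarily
small amounts, uniformly in $N$.

We first study a local model, which describes the signal after many steps, as seen
by a receiver that already knows $\theta$ approximately. The randomness in this
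model is only a device of the analysis.

\medskip\noindent
{\em The local model.}
Fix $\omega\in\RR^d$ with components that are linearly independent over
$\QQ(\lambda)$, and let $\ell(s)=\{s\lambda^t\omega\bmod1\}_{t\in\ZZ}\in\calG^d$. Let
$\beta$ be Haar distributed on $\calG^d$, and let $S\sim{\cal N}(0,v)$ be independent
of $\beta$. We write $v=e^{2\tau}$ and call $\tau$ the \emph{scale}. The sequence
$\beta+\ell(S)$ is sent through the channel. For a finite set of times
$A\subset\ZZ$, let $Y_A$ be the $d|A|$ outputs at these times, let
$O_A=(\beta,Y_A)$, and define
\begin{equation}
F_A(\tau)=I(S;O_A),\qquad V_A(\tau)=\frac1v\,\bE\big\{(\bE\{S|O_A\})^2\big\}.
\end{equation}
Thus $V_A\in[0,1]$ increases with $A$, and $v(1-V_A)$ is the minimum mean square
error (MMSE) of $S$. We will also use an observation $O_B'=(\beta',Y_B')$, generated
from the same $S$ with an independent copy $\beta'$ of $\beta$ and independent
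channel noise. The quantities that belong to the pair $(O_A,O_B')$ are denoted by
$F_{A,B}$ and $V_{A,B}$. They should be distinguished from $F_{A\cup B}$ and
$V_{A\cup B}$, in which a single $\beta$ is used.

Let $p_0(o|s)$ be the density of $O_A$ given $S=s$, with respect to the product of
Haar measure and counting measure. Let $p_v(o|s)$ be its convolution in $s$ with
${\cal N}(0,v)$. These densities are bounded above and away from zero, and for $v>0$
they have bounded derivatives of each order in $s$, which justifies the
differentiations below. Changing $s$ amounts to translating $\beta$. Therefore,
neither $\int p_v\ln p_v\,\dd o$ nor the Fisher information
\begin{equation}
J_A(v)=\int\frac{(\partial_sp_v)^2}{p_v}\,\dd o
\end{equation}
depends on $s$. Differentiating the first of these twice in $s$ gives
$J_A(v)=-\int(1+\ln p_v)\,\partial_s^2p_v\,\dd o$. Now
$F_A=\int p_0\ln p_0\,\dd o-\int p_v\ln p_v\,\dd o$ and
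$\partial_vp_v=\frac12\partial_s^2p_v$, so $\dd F_A/\dd v=J_A(v)/2$. In addition,
$\bE\{S|O_A=o\}=v\,\partial_s\ln p_v(o|s)|_{s=0}$. We obtain
\begin{equation}
\label{eq:debruijn}
\frac{\dd F_A}{\dd\tau}=vJ_A(v)=V_A(\tau),
\end{equation}
and the same argument gives $\dd F_{A,B}/\dd\tau=V_{A,B}$. These are versions of de
Bruijn's identity; cf.\ \cite{Stam59}, \cite{GSV05}.

We need three further facts. First, a unit delay multiplies $S$ by $\lambda$ and
preserves the law of $\beta$, so that with $\Lambda=\ln\lambda$,
\begin{equation}
\label{eq:scale}
V_{A+1}(\tau)=V_A(\tau+\Lambda).
\end{equation}
Second,
\begin{equation}
\label{eq:mono}
e^{2\tau}[1-V_A(\tau)]\mbox{ is non-decreasing in }\tau.
\end{equation}
Indeed, if $S$ is split into two independent Gaussian summands and one of them is
revealed, then the MMSE cannot increase, and the revealed summand can be absorbed
in $\beta$. Third,
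\begin{equation}
\label{eq:infty}
\lim_{\tau\to\infty}F_{[1,n]}(\tau)=d\cdot I(X^n;\bar Y^n)\ge ndI_\lambda.
\end{equation}
To see this, note that a non-trivial character of $\calG^d$ takes the value
$e^{2\pi icS}$ at $\ell(S)$, with $c\ne0$ by the choice of $\omega$. Hence $\ell(S)$
converges in distribution to Haar measure, and for each $\beta$ the conditional law
of $Y_{[1,n]}$ tends to the stationary output law. Also,
$H(Y_{[1,n]}|\beta,S)=d\cdot H(\bar Y^n|X^n)$ at every scale. No rate of convergence
in (\ref{eq:infty}) will be used.

\medskip\noindent
{\em The gain from a second observation.}
The next lemma is the key step. If $O_A$ leaves a fixed fraction of the variance
of $S$ unexplained, then $O_B'$ improves the estimate in proportion to its own
value at a somewhat coarser scale, however small this value is. The error term has
the same form and a smaller coefficient.

\begin{lemma}
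\label{lem:gain}
Let $\kappa\ge2$, $\tau_1=\tau+\frac12\ln(1+\kappa)$ and
$\tau_2=\tau+\frac12\ln(\kappa/2)$. For all finite $A$ and $B$,
\begin{equation}
\label{eq:gain}
\frac{[1-V_A(\tau)]^2}{1+\kappa}\,V_B(\tau_1)\le
2\big[V_{A,B}(\tau)-V_A(\tau)\big]+\frac{8}{\kappa^2}\,V_B(\tau_2).
\end{equation}
\end{lemma}

\begin{proof}
We construct a statistic of $O_B'$ whose mean response to $S$ is nearly linear. In
this proof, $p_v$ refers to the set $B$. Let $S'\sim{\cal N}(0,\kappa v)$ be
independent of everything else, and put $O^*=(\beta'-\ell(S'),Y_B')$. Given $S=s$,
this observation has density $p_{\kappa v}(\cdot|s)$ and is independent of $O_A$.
Define
\begin{equation}
b=\bE\{S|O^*\},\qquad f(s)=\bE\{b|S=s\}=\int b(o)\,p_{\kappa v}(o|s)\,\dd o.
\end{equation}
Since $b(o)=v\,\partial_s\ln p_{(1+\kappa)v}(o|s)|_{s=0}$, we have
\begin{equation}
\label{eq:b2}
\bE\{b^2\}=v^2J_B((1+\kappa)v)=\frac{vV_B(\tau_1)}{1+\kappa}.
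\end{equation}
We may assume that this quantity is positive.

To bound $f''$, let $w=\kappa v/2$ and $\xi\sim{\cal N}(0,w)$. Then
$p_{\kappa v}(o|s)=\bE\{p_w(o|s+\xi)\}$, and Gaussian integration by parts gives
$\partial_s^2p_{\kappa v}(o|s)=\bE\{(\xi/w)\,\partial_sp_w(o|s+\xi)\}$. By the
Cauchy--Schwarz inequality,
\begin{equation}
\frac{[\partial_s^2p_{\kappa v}(o|s)]^2}{p_{\kappa v}(o|s)}\le
\bE\left\{\frac{\xi^2}{w^2}\cdot
\frac{[\partial_sp_w(o|s+\xi)]^2}{p_w(o|s+\xi)}\right\}.
\end{equation}
The Fisher information does not depend on the location, so the integral of the
right-hand side over $o$ is $J_B(w)/w=V_B(\tau_2)/w^2$. A second application of the
Cauchy--Schwarz inequality yields
\begin{equation}
[f''(s)]^2\le\bE\{b^2|S=s\}\cdot\frac{V_B(\tau_2)}{w^2}.
\end{equation}
Since $\bE\{f(S)\}=0$ and $\bE\{Sf(S)\}=\bE\{Sb\}=\bE\{b^2\}$, the function
$f_2(s)=f(s)-s\,\bE\{b^2\}/v$ satisfies $\bE\{f_2(S)\}=0$ and
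$\bE\{f_2'(S)\}=\bE\{Sf_2(S)\}/v=0$. The Gaussian Poincar\'e inequality,
$\mathrm{Var}\{\phi(S)\}\le v\bE\{\phi'(S)^2\}$, applied to $f_2$ and then to $f_2'$,
gives
\begin{equation}
\label{eq:f2}
\bE\{f_2(S)^2\}\le v^2\,\bE\{f''(S)^2\}\le\frac{4}{\kappa^2}\,\bE\{b^2\}\,V_B(\tau_2).
\end{equation}

Now let $\Delta=S-\bE\{S|O_A\}$, so that
$\bE\{\Delta S\}=\bE\{\Delta^2\}=v[1-V_A(\tau)]\le v$. By conditional independence
and (\ref{eq:f2}),
\begin{equation}
\bE\{\Delta b\}=\bE\{\Delta f(S)\}\ge[1-V_A(\tau)]\,\bE\{b^2\}
-\frac2\kappa\sqrt{v\,\bE\{b^2\}\,V_B(\tau_2)}.
\end{equation}
On the other hand, $b$ is a function of $O_B'$ and the independent variable $S'$, so
\begin{equation}
\bE\{\Delta b\}=\bE\big\{\big(\bE\{S|O_A,O_B'\}-\bE\{S|O_A\}\big)\,b\big\}
\le\sqrt{v\,[V_{A,B}(\tau)-V_A(\tau)]\,\bE\{b^2\}}.
\end{equation}
Combining the two bounds, dividing by $\sqrt{v\bE\{b^2\}}$ and using (\ref{eq:b2}),
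we get
\begin{equation}
[1-V_A(\tau)]\sqrt{\frac{V_B(\tau_1)}{1+\kappa}}\le
\sqrt{V_{A,B}(\tau)-V_A(\tau)}+\frac2\kappa\sqrt{V_B(\tau_2)}.
\end{equation}
Squaring gives (\ref{eq:gain}).
\end{proof}

Lemma~\ref{lem:gain} uses two independent copies of $\beta$, whereas the actual
sequence has only one. When $A$ precedes $B$, the difference is negligible.

\begin{lemma}
\label{lem:decouple}
Let $A=[-k,0]$ and $B=[1,n]$. Then $|F_{A,B}(\tau)-F_{A\cup B}(\tau)|=o(n)$,
uniformly in $k$ and $\tau$.
\end{lemma}

\begin{proof}
For $y\in\calG^d$, let $Y^y$ denote the response of the channel to
$\beta+y+\ell(S)$. Since $\beta'-\beta$ is Haar distributed and independent of
$\beta$, $F_{A,B}$ is the Haar average over $y$ of $I(S;Y_A,Y_B^y|\beta)$. Fix $y$ and
$\eta>0$, and choose $z\in\calG^d$ by applying (\ref{eq:splice}) to each of the $d$
components. Translation invariance gives $F_{A\cup B}=I(S;Y^z_A,Y^z_B|\beta)$. Since
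$W$ is Lipschitz, we can couple $(Y_A,Y_B^y)$ with $(Y_A^z,Y_B^z)$ so that outputs
at a time $t\le0$ differ with probability $O(c_1e^{-c_2|t|})$, and outputs at a time
$t\ge1$ differ with probability $O(\eta)$. By (\ref{eq:couple}), the two mutual
informations differ by at most $c(\eta)+c'n\sqrt\eta$, where the constants do not
depend on $y$, $k$ or $\tau$, and $c'$ does not depend on $\eta$. Since $\eta$ is
arbitrary, the lemma follows.
\end{proof}

\noindent
{\em A dichotomy.}
We can now solve the local model.

\begin{lemma}
\label{lem:local}
$F_{[1,n]}(0)\ge nd\cdot\min\{R,I_\lambda\}-o(n)$.
\end{lemma}

\begin{proof}
For an infinite set of times, define $V$ as the supremum over its finite subsets.
By (\ref{eq:scale}), $V_\ZZ$ has period $\Lambda$. Let $\bar V$ be its mean over a
period.

Suppose first that $\bar V=1$. By (\ref{eq:debruijn}) and (\ref{eq:scale}),
\begin{equation}
F_{[1,n]}(0)\ge\int_{-n\Lambda}^0V_{[1,n]}(\tau)\,\dd\tau
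=\sum_{k=1}^n\int_0^\Lambda V_{[1-k,n-k]}(\tau)\,\dd\tau.
\end{equation}
By monotone convergence, the summand tends to $\Lambda$ as $\min\{k,n-k\}\to\infty$.
The sum is therefore $n\Lambda-o(n)=ndR-o(n)$.

Suppose next that $\bar V<1$. By (\ref{eq:mono}),
$1-V_\ZZ(\tau)\ge\lambda^{-2}[1-V_\ZZ(\tau')]$ for all
$\tau'\in[\tau-\Lambda,\tau]$. Averaging over $\tau'$ shows that
\begin{equation}
\label{eq:c0}
1-V_A(\tau)\ge c_0:=\lambda^{-2}(1-\bar V)>0\qquad\mbox{for all $A$ and all $\tau$.}
\end{equation}
Write $V_-=V_{(-\infty,0]}$. We have $V_-\le V_\ZZ$, and
$V_-(\tau+n\Lambda)=V_{(-\infty,n]}(\tau)$ increases to $V_\ZZ(\tau)$ as $n\to\infty$.
Hence $\int_0^{n\Lambda}V_-=n\Lambda\bar V-o(n)$, and for every $T>0$,
\begin{equation}
\label{eq:room}
\int_0^T\big[V_{(-\infty,n]}-V_-\big]
=\int_T^{T+n\Lambda}V_--\int_0^{n\Lambda}V_-
\le n\Lambda\bar V-\int_0^{n\Lambda}V_-=o(n).
\end{equation}
Note that this bound does not depend on $T$. Let $A=[-k,0]$ and $B=[1,n]$. By
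(\ref{eq:debruijn}) and Lemma~\ref{lem:decouple}, applied at the scales $0$ and $T$,
\begin{equation}
\int_0^T[V_{A,B}-V_A]\le\int_0^T[V_{A\cup B}-V_A]+o(n),
\end{equation}
uniformly in $k$ and $T$. As $k\to\infty$, the last integral tends to the left-hand
side of (\ref{eq:room}).

Now put $D_n=\int_0^\infty V_B$, which is finite by (\ref{eq:debruijn}) and
(\ref{eq:infty}). Insert (\ref{eq:c0}) in (\ref{eq:gain}), integrate over
$\tau\in[0,T]$, let $k\to\infty$, and then let $T\to\infty$. Since $0\le V_B\le1$ and
$\kappa\ge2$, the result is
\begin{equation}
\frac{c_0^2}{1+\kappa}\Big[D_n-\frac12\ln(1+\kappa)\Big]\le
o(n)+\frac{8}{\kappa^2}D_n.
\end{equation}
Fix $\kappa$ so large that $8/\kappa^2<c_0^2/(1+\kappa)$. Then $D_n=o(n)$, and
(\ref{eq:infty}) gives $F_{[1,n]}(0)\ge ndI_\lambda-D_n=ndI_\lambda-o(n)$.
\end{proof}

\noindent
{\em Return to the deterministic modulator.}
From here on, $Y_A$ denotes the outputs of the system of Section~\ref{sec:setting}
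at the times in $A$. Let $\theta_k=\theta+\lambda^{-k}\xi$, where $\xi$ is an
independent standard Gaussian variable. There is a constant $c$ such that
\begin{equation}
\label{eq:past}
I(\theta;Y_{[1,k]}|\theta_k)\le c\qquad\mbox{for all }k.
\end{equation}
Indeed, let $\tilde Y_{[1,k]}$ be generated from the point of $[0,1]$ nearest to
$\theta_k$. Then $I(\theta;\tilde Y_{[1,k]}|\theta_k)=0$, the coupled outputs at time
$t$ differ with probability $O(\lambda^{t-k})$, and (\ref{eq:couple}) applies.

The first upper bound follows at once:
$I(\theta;Y^N)\le I(\theta;\theta_n)+c\le NR+O(1)$. For the second, divide time into
blocks $B_k=[k+1,k+m]$, $k=0,m,2m,\ldots$. Since the channel is memoryless,
$I(\theta;Y^N)$ is at most the sum of $I(\theta;Y_{B_k})$ over the blocks that meet
$[1,n]$. By item~2, these terms tend to $d\cdot I(X^m;\bar Y^m)$. Letting
$n\to\infty$ and then $m\to\infty$ gives $\limsup I(\theta;Y^N)/N\le I_\lambda$.

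For the lower bound, $Y_{B_k}$, $Y_{[1,k]}$ and $\theta_k$ are independent given
$\theta$, and therefore
\begin{align}
I(\theta;Y_{B_k}|Y_{[1,k]})&\ge H(Y_{B_k}|Y_{[1,k]},\theta_k)-H(Y_{B_k}|\theta)
\nonumber\\
&=I(\theta;Y_{B_k}|\theta_k)-I(Y_{B_k};Y_{[1,k]}|\theta_k)\nonumber\\
&\ge I(\theta;Y_{B_k}|\theta_k)-c,
\label{eq:block}
\end{align}
where the last step uses data processing and (\ref{eq:past}). Let
$i_m(\beta,\omega)$ be the mutual information between $S\sim{\cal N}(0,1)$ and the
response of the channel to $\{\beta_t+S\lambda^t\omega\}_{t=1}^m$, with $\beta$ fixed.
This is a bounded continuous function of $(\beta,\omega)$. Its Haar average over
$\beta$ is the quantity $F_{[1,m]}(0)$ of the local model, which we now write as
$F^\omega_{[1,m]}(0)$.

Given $\theta_k=a\in(0,1)$, the variable $S=\lambda^k(\theta-a)$ is standard Gaussian
conditioned on $[-\lambda^ka,\lambda^k(1-a)]$, an interval that expands to $\RR$. For
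$1\le t\le m$, Taylor's formula gives
\begin{equation}
\lambda^{k+t}\psi(\theta)=\lambda^{k+t}\psi(a)+S\lambda^t\psi'(a)
+O(\lambda^{m-k}S^2).
\end{equation}
As $W$ is Lipschitz and the output alphabet is finite, it follows that
\begin{equation}
I(\theta;Y_{B_k}|\theta_k=a)-i_m\big(\{\lambda^{k+t}\psi(a)\}_t,\psi'(a)\big)\to0
\qquad(k\to\infty).
\end{equation}
The law of $\theta_k$ tends to the uniform law on $[0,1]$ in total variation. By
bounded convergence and item~2,
\begin{equation}
\lim_{k\to\infty}I(\theta;Y_{B_k}|\theta_k)=\int_0^1F^{\psi'(a)}_{[1,m]}(0)\,\dd a.
\end{equation}
Summing (\ref{eq:block}) over the blocks, we obtain
\begin{equation}
\liminf_{N\to\infty}\frac{I(\theta;Y^N)}{N}\ge
\int_0^1\frac{F^{\psi'(a)}_{[1,m]}(0)}{md}\,\dd a-\frac{c}{md}.
\end{equation}
By A.2, Lemma~\ref{lem:local} applies to $\omega=\psi'(a)$ for almost every $a$.
Letting $m\to\infty$ and using Fatou's lemma completes the proof of
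Theorem~\ref{thm:main}. \qed

\section{Weak-Noise Performance and the Probability of Anomaly}
\label{sec:weak}

In this section the channel is Gaussian and $R<I_\lambda$. We first recover the
signal and then the parameter. For a positive integer $L$, let $g_L$ be the step
function obtained by averaging $g$ over each interval $[i/L,(i+1)/L)$, and let
$u_L(\theta)$ be the signal vector formed with $g_L$ in place of $g$. Partition
$[0,1]$ into $\lceil\lambda^n\rceil$ equal cells. The estimator $\hat\theta$ is a cell
midpoint $\theta'$ that minimizes $\|Y^N-u_L(\theta')\|$.

\begin{theorem}
\label{thm:signal}
Assume A.1 and A.2, and let the channel be Gaussian with $R<I_\lambda$. For every
$\eta>0$ and every sufficiently large $L$, there are $\alpha>0$ and sets
$\Theta_N\subset[0,1]$, whose Lebesgue measure tends to one, such that for all large
$N$ and all $\theta\in\Theta_N$,
\begin{equation}
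\|u_L(\theta)-u(\theta)\|^2\le\eta N\qquad\mbox{and}\qquad
{\Pr}_\theta\big\{\|u_L(\hat\theta)-u(\theta)\|^2>\eta N\big\}\le e^{-\alpha N}.
\end{equation}
\end{theorem}

\begin{proof}
By item 5(b), there is $\sigma_1>\sigma$ such that, for all large $L$, the inequality
$R<I_\lambda$ still holds with $(g,\sigma)$ replaced by $(g_L,\sigma_1)$. Let $Z$ be
the actual noise vector, let $Z_1=(\sigma_1/\sigma)Z$, and let $\bar\theta$ be the
midpoint of the cell of $\theta$. By item~3, the components of $u_L(\theta)$ and
$u_L(\bar\theta)$ at time $t$ differ with probability $O(L\lambda^{t-n})$. Hence, for
fixed $L$,
\begin{equation}
\label{eq:grid}
\bE\|u_L(\theta)-u_L(\bar\theta)\|^2=O(1).
\end{equation}
Theorem~\ref{thm:main} and item 5(b) now give
$I(\bar\theta;u_L(\bar\theta)+Z_1)=NR-o(N)$. Since $H(\bar\theta)=NR+O(1)$, the
conditional entropy of $\bar\theta$ given $u_L(\bar\theta)+Z_1$ is $o(N)$. By Bayes'
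rule, this conditional entropy equals $\bE\{\Gamma(\bar\theta,Z_1)\}$, where
\begin{equation}
\Gamma(\bar\theta,z)=\ln\sum_{\theta'}\exp\left\{
\frac{\langle z,\Delta_{\theta'}\rangle-\frac12\|\Delta_{\theta'}\|^2}{\sigma_1^2}
\right\}\ge0,\qquad\Delta_{\theta'}=u_L(\theta')-u_L(\bar\theta),
\end{equation}
and the sum is over all midpoints. Put $\zeta=u(\theta)-u_L(\bar\theta)$ and
$\epsilon_L=\int(g-g_L)^2$. By Markov's inequality, (\ref{eq:lln}) and
(\ref{eq:grid}), there are sets $\Theta_N$ of measure tending to one on which,
uniformly,
\begin{equation}
\bE\{\Gamma(\bar\theta,Z_1)|\theta\}=o(N),\qquad
\max\big\{\|\zeta\|^2,\|u(\theta)-u_L(\theta)\|^2\big\}\le\epsilon_LN+o(N).
\end{equation}

Write $\Delta=\Delta_{\hat\theta}$. Because $\hat\theta$ fits the data at least as
well as $\bar\theta$, we have $\frac12\|\Delta\|^2\le\langle Z+\zeta,\Delta\rangle$.
The definition of $\Gamma$ gives
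$\langle Z_1,\Delta\rangle\le\sigma_1^2\Gamma(\bar\theta,Z_1)+\frac12\|\Delta\|^2$.
With $\nu=1-\sigma/\sigma_1$, which does not depend on $L$, these imply
\begin{equation}
\frac\nu2\|\Delta\|^2\le\sigma\sigma_1\Gamma(\bar\theta,Z_1)+\|\zeta\|\,\|\Delta\|,
\qquad\mbox{and so}\qquad
\|\Delta\|^2\le\frac{4\sigma\sigma_1}{\nu}\Gamma(\bar\theta,Z_1)
+\frac{4}{\nu^2}\|\zeta\|^2.
\end{equation}
Consequently, for $\theta\in\Theta_N$,
\begin{equation}
\label{eq:final}
\|u_L(\hat\theta)-u(\theta)\|^2\le2\|\Delta\|^2+2\|\zeta\|^2\le
\frac{8\sigma\sigma_1}{\nu}\Gamma(\bar\theta,Z_1)+\frac{10}{\nu^2}\epsilon_LN+o(N).
\end{equation}
Take $L$ so large that $10\epsilon_L/\nu^2<\eta/2$. The gradient of
$\Gamma(\bar\theta,\cdot)$ is a convex combination of the vectors
$\Delta_{\theta'}/\sigma_1^2$, so its norm is at most $c_L\sqrt N$ for some constant
$c_L$. By Gaussian concentration \cite[Theorem~5.6]{BLM13}, for each $\delta>0$ the
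variable $\Gamma(\bar\theta,Z_1)$ exceeds its conditional mean by $\delta N$ with
probability at most $\exp\{-\delta^2N/(2\sigma_1^2c_L^2)\}$. Choosing
$\delta=\nu\eta/(16\sigma\sigma_1)$ in (\ref{eq:final}) completes the proof.
\end{proof}

Two signals may agree at almost all times although their parameters are far apart.
We exclude this, for most $\theta$, by using the curvature of (\ref{eq:parabola}).

\begin{theorem}
\label{thm:param}
Let $\lambda>1$, let $d=2$ and $\psi$ be given by (\ref{eq:parabola}), and let the
channel be Gaussian with $R<I_\lambda$. Assume that $g$ is non-decreasing on $(0,1)$
and is not constant on any interval of length $1/[8(\lambda+1)]$. For every $E<R$ and
every sufficiently large $L$, there are $\alpha>0$ and sets $\Theta_N\subset[0,1]$,
whose Lebesgue measure tends to one, such that for all large $N$,
\begin{equation}
\label{eq:param}
\sup_{\theta\in\Theta_N}{\Pr}_\theta\big\{|\hat\theta-\theta|>e^{-NE}\big\}
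\le e^{-\alpha N}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta_0=1/[2(\lambda+1)]$ and $0<\epsilon<\frac12$. Let $\calE_n$ be the set of
$\delta\in[-3,3]$ such that $|\lambda^t\delta|_\TT<\eta_0$ for all but at most
$\epsilon n$ of the times $t\in[1,n]$. We cover $\calE_n$ by the Erd\H{o}s--Kahane
argument (see \cite{PSS00}). Let $k_t$ be an integer nearest to $\lambda^t\delta$.
There are $O(1)$ choices for $k_1$. Since $|k_{t+1}-\lambda k_t|\le(\lambda+1)/2$, there
are at most $\lambda+2$ choices for $k_{t+1}$ given $k_t$. If neither $t$ nor $t+1$ is
exceptional, then $|k_{t+1}-\lambda k_t|<\frac12$, and there is at most one choice.
The exceptional times can be chosen in at most $e^{nh_2(\epsilon)}$ ways, where $h_2$
is the binary entropy function. Thus $\calE_n$ is covered by $O(e^{n\chi})$ intervals
of length $\lambda^{-n}$, with $\chi=h_2(\epsilon)+2\epsilon\ln(\lambda+2)$. Fix
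$\epsilon$ so that $\chi<R-E$.

Call $\theta$ \emph{bad} if there is $\theta'\in[0,1]$ with
$|\theta'-\theta|>e^{-NE}$ such that both
\begin{equation}
\delta_1=\theta'-\theta\qquad\mbox{and}\qquad
\delta_2=(1+\theta')^2-(1+\theta)^2=\delta_1(2+2\theta+\delta_1)
\end{equation}
belong to $\calE_n$. Suppose that two bad points $\theta$ and $\theta^*$ give rise to
pairs $(\delta_1,\delta_2)$ and $(\delta_1^*,\delta_2^*)$ that lie in the same pair of
covering intervals. The identity
\begin{equation}
2\delta_1(\theta-\theta^*)=(\delta_2-\delta_2^*)
-(\delta_1-\delta_1^*)(2+2\theta^*+\delta_1+\delta_1^*)
\end{equation}
shows that $|\theta-\theta^*|\le4\lambda^{-n}e^{NE}$. There are
$O(e^{2n\chi})=O(e^{N\chi})$ pairs of intervals, so the bad points lie in a set of
measure $O(e^{-N(R-E-\chi)})$.

Next, there is $\delta_0>0$ such that for all $L\ge4/\eta_0$,
\begin{equation}
\label{eq:sep}
|x-x'|_\TT\ge\eta_0\quad\mbox{implies}\quad|g_L(x)-g_L(x')|\ge\delta_0.
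\end{equation}
Indeed, if $0\le x<x'<1$, then $g_L(x')-g_L(x)\ge g(x'-\eta_0/4)-g(x+\eta_0/4)$. The
interval between these two arguments contains one of the finitely many intervals
$[i\eta_0/4,(i+1)\eta_0/4]\subset(0,1)$, and $g$ has a positive increment on each of
them.

Apply Theorem~\ref{thm:signal} with $\eta=\epsilon\delta_0^2/8$, and remove the cover
of the bad points from $\Theta_N$. For the remaining $\theta$, with probability at
least $1-e^{-\alpha N}$,
\begin{equation}
\|u_L(\hat\theta)-u_L(\theta)\|^2\le4\eta N=\epsilon\delta_0^2n.
\end{equation}
By (\ref{eq:sep}), the two differences $\delta_1,\delta_2$ that belong to
$\theta'=\hat\theta$ are then in $\calE_n$. Since $\theta$ is not bad,
$|\hat\theta-\theta|\le e^{-NE}$.
\end{proof}

\noindent
{\em Discussion.}
Take the event in (\ref{eq:param}) as the anomaly event. Then the conditional
weak-noise cost is at most $\rho(e^{-NE})$ for every even convex cost function $\rho$
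with $\rho(0)=0$. In the other direction, suppose that some estimator has an error of
at most $e^{-NE}$ with probability $p_N$, averaged over $\theta$. This event would have
probability at most $2e^{-NE}$ if $Y^N$ were independent of $\theta$, so data
processing gives $I(\theta;Y^N)\ge p_N(NE-\ln2)-\ln2$. By Theorem~\ref{thm:main},
\begin{equation}
\limsup_{N\to\infty}p_N\le\frac{\min\{R,I_\lambda\}}{E}.
\end{equation}
Thus no exponent above $R$ is attainable with a vanishing probability of anomaly,
and the conclusion of Theorem~\ref{thm:param} fails whenever $R>I_\lambda$.

The criterion of \cite{me19} and \cite{me23} is a supremum over all of $[0,1]$. It can
be met by a monotone change of the initial condition, which depends on $N$ and is
not explicit. Shrink $\Theta_N$ to a compact set of measure $|\Theta_N|\ge\frac12$. If
$\int g^2<Q$, then by (\ref{eq:lln}) we may also require $\|u(\theta)\|^2\le NQ$ on this
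set. The function $\phi_N(a)=|\Theta_N\cap[0,a]|/|\Theta_N|$ is $2$-Lipschitz and maps
$\Theta_N$ onto $[0,1]$. Transmit the smallest preimage of $\theta$ in $\Theta_N$, and
apply $\phi_N$ to the estimate. For every $\theta\in[0,1]$, the error is then at most
$2e^{-NE}$ outside an event of probability at most $e^{-\alpha N}$.

\section{The Ratios That Reach Capacity}
\label{sec:cap}

Consider the Gaussian channel with $\int g^2\le Q$, and let $\gamma_{\rm th}$ be the
infimum of the SNR values at which $I_\lambda\ge R$ (infinity if there are none). By
Theorem~\ref{thm:main}, this is where the information about $\theta$ begins to grow at
the full Lyapunov rate. Since $I_\lambda\le C$, we always have
$\gamma_{\rm th}\ge e^{2R}-1$, which is the Shannon limit. Let $\Phi$ be the standard
Gaussian distribution function, and let $g^*=\sqrt Q\,\Phi^{-1}$.

\begin{corollary}
\label{cor:trans}
Assume A.1 and A.2.

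(i) If $\lambda$ is transcendental and $g=g^*$, then $I_\lambda=C$ and
$\gamma_{\rm th}=e^{2R}-1$. The MMSE per sample of $u(\theta)$ tends to $Q/(1+\gamma)$
for $0<\gamma<\gamma_{\rm th}$, and to zero for $\gamma>\gamma_{\rm th}$.

(ii) If $\lambda$ is algebraic, then for every $g$ with $\int g^2\le Q$ we have
$I_\lambda<C$ at all $\gamma>0$, and $\gamma_{\rm th}>e^{2R}-1$.
\end{corollary}

\begin{proof}
(i) By item~1, $\{g^*(X_t)\}$ is i.i.d.\ ${\cal N}(0,Q)$, so $I_\lambda=C$. The function
$I(\theta;Y^N)/N$ is concave in $\gamma$, and its derivative is the MMSE per sample
divided by $2Q$ \cite{GSV05}. Derivatives of concave functions converge wherever the
limit is differentiable, and here the limit is $\min\{R,\frac12\ln(1+\gamma)\}$.

(ii) If $I_\lambda=C$, then by (\ref{eq:Ilambda}) every $\bar Y^n$ has the largest
differential entropy allowed by its power, so $\{\bar Y_t\}$ is i.i.d.\
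${\cal N}(0,Q+\sigma^2)$. Dividing characteristic functions shows that $\{g(X_t)\}$ is
i.i.d.\ ${\cal N}(0,Q)$. This process has infinite Kolmogorov--Sinai entropy. However,
it is a factor of the shift on (\ref{eq:group}), whose entropy is finite: by
Yuzvinskii's formula \cite{LW88}, it is $\ln|a_q|$ plus the sum of $\ln|z|$ over the
roots $z$ of $P$ outside the unit circle. This is a contradiction. The assertion on
$\gamma_{\rm th}$ follows because $I_\lambda$ is continuous in $\gamma$, by item 5(b).
\end{proof}

For example, from noisy samples of $g^*(\theta\pi^t\bmod1)$ the signal can be recovered
with vanishing mean square error when $\gamma>\pi^2-1$. Below this SNR, no estimator is
asymptotically better than scaling the received samples. If $g^*$ is replaced by the
linear map $\sqrt{12Q}(x-\frac12)$ of \cite{me23}, then for transcendental $\lambda$,
$I_\lambda$ is the mutual information of a uniform input, which is
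$\frac12\ln\gamma-\mu+o(1)$ as $\gamma\to\infty$. For these ratios, the shaping loss
found in \cite{me23} is therefore the only loss at high SNR.

\begin{corollary}
\label{cor:explicit}
Let $\gamma>0$ and $0<E<C$. Each of the following modulators, with the initial
condition (\ref{eq:parabola}), has $\int g^2\le Q$ and satisfies (\ref{eq:param}) for
some $L$, some $\alpha>0$, and some sets $\Theta_N$ of measure tending to one.

(i) $\lambda=e^{2R}$ for any rational $R\in(E,C)$, and $g=g^*$.

(ii) $\lambda$ is the smaller root of $z^2-kz+K$, and $g=g^*_K$. Here $\lambda_0$ is any
non-integer in $(e^{2E},e^{2C})$, $K$ is a sufficiently large integer, and $k$ is an
integer nearest to $\lambda_0+K/\lambda_0$. Each of the two sequences is then
generated by the map $(x,x')\mapsto(x',kx'-Kx)$ of $\TT^2$.
\end{corollary}

\begin{proof}
In (i), $\lambda$ is transcendental by the Hermite--Lindemann theorem, so
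$I_\lambda=C>R$. In (ii), the polynomial is $O(1)$ at $\lambda_0$ and its derivative
near $\lambda_0$ is $-K/\lambda_0+O(1)$, so $\lambda=\lambda_0+O(1/K)$. For large $K$,
$\lambda$ is not an integer, and the monic polynomial is irreducible. By item~1,
$\{g_K^*(X_t)\}$ is i.i.d., and by item 5(b), $I_\lambda\to C$ as $K\to\infty$. Hence
$E<R<I_\lambda$ for large $K$. In both cases Theorem~\ref{thm:param} applies.
\end{proof}

Algebraic ratios fall short on the Gaussian channel, but they can reach the capacity
of discrete channels exactly. The simplest instance is the following.

\begin{corollary}
\label{cor:32}
Let $b_t=\lfloor\theta(3/2)^t\rfloor\bmod2$, $t=1,\ldots,n$, be sent over a binary-input
memoryless channel with a finite output alphabet, whose mutual information under
equiprobable inputs is $I_0$. Then $I(\theta;Y^n)/n\to\min\{\ln\frac32,I_0\}$. In
particular, $H(b^n)/n\to\ln\frac32$. If $I_0>\ln\frac32$, then the expected fraction of
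errors in the optimal estimates of $b_1,\ldots,b_n$ tends to zero.
\end{corollary}

\begin{proof}
Take $d=1$, $\psi(\theta)=\theta/2$ and $P(z)=2z-3$, so that $b_t=\lfloor2x_{t,1}\rfloor$.
By item~1, $I_\lambda=I_0$, and Theorem~\ref{thm:main} gives the first assertion. The
second is the noiseless case. For the third, we use the standard derivative argument
for extrinsic information (cf.\ \cite{RU08}). Retain each output independently with
probability $p$, erase it otherwise, and let $f_n(p)$ be the resulting information per
symbol. Its derivative is the average over $t$ of the information between $b_t$ and
$Y_t$ given the other retained outputs. Since the channel is memoryless, this
decreases with $p$, and so $f_n$ is concave. By Theorem~\ref{thm:main},
$f_n(p)\to\min\{\ln\frac32,pI_0\}$, which is constant near $p=1$. Hence $f_n'(1)\to0$.
The mutual information of the channel under an input distribution $(w,1-w)$ is concave
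in $w$, and so it is at least $2I_0\min\{w,1-w\}$. Applying this to the posterior of
$b_t$ given the other outputs shows that the average error probability is at most
$f_n'(1)/(2I_0)$.
\end{proof}

We close with what has not been proved. For a single sequence ($d=1$), we have found
the information rate and shown that the signal can be recovered, but the bound
(\ref{eq:param}) on the parameter error uses a second sequence. Without it, one needs
to know that $|\delta\lambda^t|_\TT$ is not small too often, for every $\delta\ne0$,
which is a question of the type of Pisot's problem. Theorem~\ref{thm:main} comes with
no rate of convergence. The anomaly exponent $\alpha$ is positive but is not claimed to
be optimal, and the estimator is an exhaustive search.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of (\ref{eq:splice}) for Algebraic $\lambda$}

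The construction uses a one-sided homoclinic sequence, as in \cite{LS05}. For a
sequence $w$, write $(Pw)_t=\sum_ia_iw_{t+i}$. The roots of $P$ are simple and
non-zero. For each root $\zeta$, define
\begin{equation}
w^\zeta_t=\begin{cases}
\zeta^{t-1}\cdot1\{t\ge1\},&|\zeta|\le1,\\
-\zeta^{t-1}\cdot1\{t\le0\},&|\zeta|>1.
\end{cases}
\end{equation}
In both cases, $w^\zeta_{t+1}-\zeta w^\zeta_t=1\{t=0\}$. Since
$\sum_\zeta P(z)/[(z-\zeta)P'(\zeta)]\equiv1$, the real sequence
$w=\sum_\zeta w^\zeta/P'(\zeta)$ satisfies $(Pw)_t=1\{t=0\}$. It is bounded, and it
decays exponentially as $t\to-\infty$.

Let $\eta'>0$. By the definition of $\calG$ and by compactness, there is $s_0<\infty$
with the following property: for every $y\in\calG$, some $s\in[-s_0,s_0]$ satisfies
$|y_t-s\lambda^t|_\TT<\eta'$ for $1\le t\le q$. For $t\ge1$, let
$\tilde y_t\in[-\frac12,\frac12]$ represent $y_t-s\lambda^t$ modulo one, and for $t\le0$
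let $\tilde y_t=0$. Then $(P\tilde y)_t$ is an integer for $t\ge1$ and is zero for
$t\le-q$. The remaining values, $e_j=(P\tilde y)_j$ for $1-q\le j\le0$, are at most
$\eta'\sum_i|a_i|$ in absolute value. Put
\begin{equation}
z_t=s\lambda^t+\tilde y_t-\sum_{j=1-q}^0e_jw_{t-j}\pmod1.
\end{equation}
Then $Pz=0$ modulo one, so $z\in\calG$. For $t\ge1$, we have
$|z_t-y_t|_\TT\le q\eta'\sum_i|a_i|\cdot\sup_t|w_t|$, which is at most $\eta$ if $\eta'$
is small. As $t\to-\infty$, all terms of $z_t$ decay exponentially, uniformly in $y$.

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proofs of the Continuity Estimates}

(a) We have $I(U;Y^m|U')\le I(U;\tilde Y^m|U')+\sum_iH(Y_i|\tilde Y_i)$, and the same
holds with the two vectors interchanged. Apply Fano's inequality and
$h_2(\epsilon)\le2\sqrt\epsilon$.

\medskip\noindent
(b) Adding independent noise cannot decrease the differential entropy of the output,
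while the entropy of the noise grows by $m\ln(\sigma_1/\sigma)$. This proves the second
assertion. For the first, write $Z=Z'+Z''$, with independent summands of variances
$(1-\epsilon)\sigma^2$ and $\epsilon\sigma^2$. Since $U+Z$ is the sum of $\tilde U+Z'$ and
$U-\tilde U+Z''$,
\begin{align}
I(U;U+Z)&\le I(\tilde U;\tilde U+Z')+I(U-\tilde U;U-\tilde U+Z'')\nonumber\\
&\le I(\tilde U;\tilde U+Z)+\frac m2\ln\frac1{1-\epsilon}+\frac m2\ln(1+\epsilon).
\end{align}
The last two terms add up to at most $2m\epsilon$, and the roles of $U$ and $\tilde U$
can be interchanged.

\medskip\noindent
(c) Let $P_u={\cal N}(u,\sigma^2)$ and $Y^m=U+Z$, and let brackets denote quantization.
The loss is $I(U;Y^m|[Y^m])$. Bounding it by the divergence from the conditional law
of $Y^m$ given $[Y^m]$ under the zero input, we get
\begin{equation}
I(U;Y^m|[Y^m])\le\sum_{i=1}^m\bE\big\{D(P_{U_i}\|P_0)-D([P_{U_i}]\,\|\,[P_0])\big\}.
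\end{equation}
Take a refining sequence of finite interval partitions that generates the Borel sets.
The expression in braces is a continuous function of the input value, and it
decreases to zero along this sequence. By Dini's theorem, the convergence is uniform
on the allowed range of inputs.

\begin{thebibliography}{99}

\bibitem{BIPS12}
H.~Balakrishnan, P.~Iannucci, J.~Perry, and D.~Shah, ``De-randomizing Shannon: the
design and analysis of a capacity-achieving rateless code,'' arXiv:1206.0418, 2012.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart, {\em Concentration Inequalities}, Oxford
University Press, 2013.

\bibitem{CW98}
B.~Chen and G.~W.~Wornell, ``Analog error-correcting codes based on chaotic dynamical
systems,'' {\em IEEE Trans.\ Commun.}, vol.~46, no.~7, pp.~881--890, 1998.

\bibitem{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error
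in Gaussian channels,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~51, no.~4, 2005.

\bibitem{HM04}
I.~Hen and N.~Merhav, ``On the threshold effect in the estimation of chaotic
sequences,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~50, no.~11, 2004.

\bibitem{Hochman14}
M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,''
{\em Ann.\ of Math.}, vol.~180, pp.~773--822, 2014.

\bibitem{Kittle}
S.~Kittle, ``Absolutely continuous self-similar measures with exponential
separation,'' arXiv preprint, 2021.

\bibitem{KGT17}
E.~K\"oken, D.~G\"und\"uz, and E.~Tuncel, ``Energy-distortion exponents in lossy
transmission of Gaussian sources over Gaussian channels,'' {\em IEEE Trans.\ Inform.\
Theory}, vol.~63, no.~2, 2017.

\bibitem{Lalley99}
S.~P.~Lalley, ``Beneath the noise, chaos,'' {\em Ann.\ Statist.}, vol.~27, no.~2,
pp.~461--479, 1999.

\bibitem{LW88}
D.~Lind and T.~Ward, ``Automorphisms of solenoids and $p$-adic entropy,'' {\em Ergodic
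Theory Dynam.\ Systems}, vol.~8, pp.~411--419, 1988.

\bibitem{LS05}
E.~Lindenstrauss and K.~Schmidt, ``Symbolic representations of nonexpansive group
automorphisms,'' {\em Israel J.\ Math.}, vol.~149, 2005.

\bibitem{me19}
N.~Merhav, ``Trade-offs between weak-noise estimation performance and outage exponents
in non-linear modulation,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~65, no.~8, 2019.

\bibitem{me23}
N.~Merhav, ``Trade-offs between weak-noise performance and probability of anomaly in
parameter estimation from noisy chaotic signals,'' arXiv preprint, August 2023.

\bibitem{OpenAI26}
OpenAI, ``The entropy-rate dimension formula for self-similar measures on the line,''
preprint, September 2026, {\tt github.com/openai/math}.

\bibitem{PW95}
H.~C.~Papadopoulos and G.~W.~Wornell, ``Maximum-likelihood estimation of a class of
chaotic signals,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~41, no.~1, 1995.

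\bibitem{PSS00}
Y.~Peres, W.~Schlag, and B.~Solomyak, ``Sixty years of Bernoulli convolutions,'' in
{\em Fractal Geometry and Stochastics II}, Birkh\"auser, 2000.

\bibitem{RU08}
T.~Richardson and R.~Urbanke, {\em Modern Coding Theory}, Cambridge University Press,
2008.

\bibitem{Stam59}
A.~J.~Stam, ``Some inequalities satisfied by the quantities of information of Fisher
and Shannon,'' {\em Inform.\ Control}, vol.~2, pp.~101--112, 1959.

\bibitem{VC03}
V.~A.~Vaishampayan and S.~I.~R.~Costa, ``Curves on a sphere, shift-map dynamics, and
error control for continuous alphabet sources,'' {\em IEEE Trans.\ Inform.\ Theory},
vol.~49, no.~7, 2003.

\bibitem{Varju19}
P.~P.~Varj\'u, ``On the dimension of Bernoulli convolutions for all transcendental
values of the parameter,'' {\em Ann.\ of Math.}, vol.~189, pp.~1001--1011, 2019.

\bibitem{WJ65}
J.~M.~Wozencraft and I.~M.~Jacobs, {\em Principles of Communication Engineering},
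Wiley, 1965.

\end{thebibliography}
\end{document}
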